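# The Exact Integrality Gap of an Integrated Clustering and Machine Setup Model on Linear and Power-Law Feeder Banks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Integrated Clustering and Machine Setup (ICMS) model groups printed circuit board jobs and arranges the feeder bank for each group so as to minimize setup time plus processing time. It is solved in practice by column generation on a set partitioning formulation, whose linear relaxation can be off by a logarithmic factor when sleeve times are arbitrary. We prove that on a linear feeder bank, with evenly spaced sleeves starting at least half a spacing from the home position, the integrality gap is exactly 2. A deterministic heuristic attains this factor, up to any additive tolerance, with polynomially many calls to the pricing problem. With $N$ component types, a factor $2+\varepsilon$ is attainable in $O(1/\varepsilon)^N$ times polynomial time. Every factor below 2 is NP-hard, even when $N$ is logarithmic in the number of jobs. When retrieval time is the $p$th power of distance, the same results hold with $1+p$ in place of 2. For arbitrary positive sleeve times, the gap is bounded if and only if doubling the distance increases the time by at most a constant factor.

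**Keywords:** Printed circuit board assembly, feeder slot assignment, set partitioning, column generation, integrality gap, approximation algorithms.

## 1. Introduction

A pick-and-place machine assembles a printed circuit board (PCB) fastest when the most heavily used components are loaded nearest its insertion head. Different boards favor different loadings, and reloading takes time. A planner must therefore decide which jobs will share a machine setup and what each setup will be. This paper determines how accurately linear programming can guide that decision.

Ball and Magazine studied the sequencing of insertions on a single machine.[1] Crama, van de Klundert and Spieksma surveyed the many planning problems that surround it.[2] Cohn, Magazine and Polak joined two of these problems in the Integrated Clustering and Machine Setup (ICMS) model, formulated it by set partitioning, and solved it by branch-and-price.[3] They later published a specialized search procedure for the pricing problem.[4] Magazine, Polak and Sharma showed ICMS to be NP-hard and proposed a multi-exchange heuristic, which matched every known optimum in their tests.[5] They gave no worst-case guarantee.

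General theory supplies only a weak one. Chvátal's analysis of set covering bounds the integrality gap by $1+\ln K$ for $K$ jobs.[6] Hochbaum obtained a logarithmic guarantee for facility location without a metric.[7] Feige proved that the logarithm is essentially unavoidable for set covering, under a standard complexity assumption.[8] The reduction in [5] embeds set covering in ICMS, so no constant bound holds for arbitrary sleeve times. However, that reduction gives zero time to every sleeve but one. On the machine described in [5], time is proportional to distance.

We show that this geometry replaces the logarithm by the constant 2, and that 2 is exact. More generally, for feeder banks of order $p$ (Section 2.1), which include linear banks at $p=1$, we prove the following.

- The integrality gap is $1+p$.
- A deterministic heuristic achieves this ratio, up to any additive tolerance, given a routine for the pricing problem.
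- Unless P = NP, $1+p$ is the infimum of the ratios achievable in time $2^{O(N)}$ times a polynomial, where $N$ is the number of component types.

We also characterize the banks with positive sleeve times whose gap is bounded. We know of no earlier constant bound for ICMS.

Several ingredients come from other settings. Our interleaving of setups is the time-sharing principle familiar from Levin's universal search.[9] Our packing step uses Graham's largest-first rule.[10] Geometric reweighting of a greedy objective appears in the distorted greedy methods of Feldman[11] and of Harshaw, Feldman, Ward and Karbasi.[12] The lower bound starts from a version of Feige's coverage construction.[8] Guha and Khuller used coverage bounds to prove hardness for metric facility location,[13] and Feige, Lovász and Tetali did so for min-sum set cover.[14] The additional difficulty in ICMS is that the available facilities cannot be prescribed: every permutation of the components is one.

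Section 2 defines the model and bounds the cost of uniting clusters. Section 3 presents the heuristic and the upper bound. Section 4 constructs matching instances and treats arbitrary banks. Concluding remarks follow in Section 5.

## 2. The ICMS Model

### 2.1 Definitions and Assumptions

There are $K$ jobs, $N$ component types and $N$ sleeves. Job $k$ requires $r_i^k\ge0$ components of type $i$, counted over its whole batch. Each setup takes time $\sigma>0$.

The sleeves are arranged in *levels* $t=1,2,\dots$ of $w$ sleeves each. Thus $w=2$ for a head stationed at the middle of a row, and $w=1$ for a head at one end. One retrieval from level $t$ takes time $D(t)>0$, where $D$ is nondecreasing. The pair $(w,D)$ is the *bank*. It is held fixed while $K$ and $N$ vary.

A *setup* $\pi$ assigns a level $\pi(i)$ to each type, with at most $w$ types on a level. We allow vacancies, since closing them never increases a retrieval time. The processing times of a job $k$ and of a cluster $S$ of jobs are

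$$c_k(\pi)=\sum_i r_i^kD(\pi(i)),\qquad f(S)=\min_\pi\sum_{k\in S}c_k(\pi).$$

The minimum is attained by the pipe organ setup, which sorts the types by total requirement.[15] ICMS seeks a partition $S_1,\dots,S_L$ of the jobs minimizing $\sigma L+\sum_l f(S_l)$. We write $z^*$ for the optimal value.

We use three classes of banks.

(1) A bank is *linear* if $D(t)=a+b(t-\frac12)$ with $a\ge0$ and $b>0$. This covers $D(t)=t-\frac12$ and $D(t)=t$, with or without a fixed placement time.

(2) For $p>0$, a bank is *$p$-bounded* if $D(t)/t^p$ is nonincreasing, or if $p=1$ and the bank is linear.

(3) A $p$-bounded bank has *order $p$* if $D(t)/t^p$ has a positive limit. Linear banks have order 1, and $D(t)=t^p$ has order $p$.

In statements about running time, $p$ and $w$ are constants and $D$ can be evaluated in polynomial time. Irrational powers are computed to polynomially many bits, with the errors absorbed in the stated tolerances.

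### 2.2 The Cost of Uniting Clusters

Processing time is superadditive, so uniting clusters never saves any of it.[5] The next result limits how much can be lost.

**Proposition 1.** *Let the bank be $p$-bounded. If $S_1,\dots,S_m$ are disjoint clusters and $\theta_1,\dots,\theta_m$ are positive weights with sum at most 1, then*

$$f(S_1\cup\dots\cup S_m)\le\sum_j\theta_j^{-p}f(S_j).\tag{1}$$

**Proof.** Let $\pi_j$ be optimal for $S_j$. We give each level of each $\pi_j$ a key, list all these levels in order of their keys, and retain only the first occurrence of each component type. The result is a setup.

Suppose that $D(t)/t^p$ is nonincreasing. Give level $t$ of $\pi_j$ the key $t/\theta_j$. At most $\sum_j\theta_jy\le y$ keys are less than or equal to $y$, so this level moves to a level $t'\le t/\theta_j$. Hence $D(t')\le\theta_j^{-p}D(t)$. This follows from monotonicity if $t'\le t$, and from the growth condition otherwise. Summing over the requirements of each $S_j$ gives (1).

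For a linear bank, use the key $(t-1+U_j)/\theta_j$, where the $U_j$ are independent and uniform on $[0,1]$. The expected number of keys of $\pi_i$ below a given $y$ is at most $\theta_iy$. Thus the expected new level is at most $t+(1-\theta_j)(t-\frac12)/\theta_j$, and so

$$\mathbb E[t'-\tfrac12]\le(t-\tfrac12)/\theta_j.$$

It follows that $\mathbb E D(t')\le D(t)/\theta_j$. The optimal setup for the union is no worse than the expectation. ■

Optimizing the weights shows that $\sqrt f$ is subadditive on a linear bank.

### 2.3 The Set Partitioning Relaxation

The linear relaxation of the formulation in [3] has a variable for every nonempty cluster:

$$z_{LP}=\min\Big\{\sum_S[\sigma+f(S)]x_S:\ \sum_{S\ni k}x_S=1\text{ for all }k,\ \ x\ge0\Big\}.\tag{2}$$

The *integrality gap* of a bank is the supremum of $z^*/z_{LP}$ over its instances.

Given prices $u_k$, column generation seeks a cluster minimizing $f(S)-\sum_{k\in S}u_k$. Allowing the empty cluster, this is equivalent to the *pricing problem*

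$$\text{minimize}\quad\sum_k\min\{u_k,c_k(\pi)\}\quad\text{over setups }\pi.\tag{3}$$

We also allow a restriction to a nonempty *pool* $\mathcal P$ of setups. We write $z_{LP}(\mathcal P)$ for the value of (2) when the minimum defining $f$ ranges over $\mathcal P$ only.

## 3. An Inflate-and-Price Heuristic

Rounding a set covering relaxation loses a logarithmic factor because each round opens new sets to serve a shrinking remainder of the jobs. Proposition 1 lets the additional clusters share existing setups. We give them geometrically decreasing weights, which can be packed without waste.

### 3.1 Packing the Weights

**Proposition 2.** *Let $1\le L\le\Lambda$ be integers with $\Lambda\ge2$, and put $\lambda=1-1/\Lambda$. The weights $(L/\Lambda)\lambda^j$, $j=0,\dots,T$, can be divided into $L$ groups, each of total weight at most 1.*

**Proof.** Place the weights in decreasing order, each in a currently lightest group. Before weight $j$ is placed, the total weight is $L(1-\lambda^j)$. The lightest group therefore has room at least $\lambda^j\ge(L/\Lambda)\lambda^j$. ■

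### 3.2 The Heuristic and Its Guarantee

Figure 1 states the procedure. It generates clusters in increasing order of weight and solves no linear program.

```
InflateAndPrice(P, Λ, T)
begin
   λ := 1 − 1/Λ; let π_0 be a fixed setup in P;
   for each job k do u_k := c_k(π_0), owner(k) := 0;
   for t := 1 to T do
   begin
      multiply every u_k by λ^(−p);
      let π_t solve the pricing problem (3) over P;
      for each k with c_k(π_t) < u_k do
         u_k := c_k(π_t), owner(k) := t;
   end
   for t := 0 to T do S_t := {k : owner(k) = t};
   for L := Λ − 1 and L := Λ do
   begin
      give S_t the weight (L/Λ) λ^(T−t);
      form L groups by Proposition 2;
      unite the sets S_t within each group;
   end
   return the better of the two partitions;
end.
```

Figure 1. The inflate-and-price procedure. Each final cluster receives its pipe organ setup.

Let $U_0=\sum_kc_k(\pi_0)$. For a tolerance $\delta>0$, the heuristic takes

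$$T=\lceil(1+p)K\ln(1+2U_0/\delta)\rceil,$$

runs the procedure for $\Lambda=2,\dots,\lfloor(1+p)K\rfloor+1$, and keeps the best partition.

**Theorem 1.** *On a $p$-bounded bank, the heuristic returns a partition of total time at most $(1+p)z_{LP}(\mathcal P)+\delta$. It makes $O(K^2\log(2+U_0/\delta))$ pricing calls and does polynomial additional work. In particular,*

$$z^*\le(1+p)z_{LP}.$$

**Proof.** Take an optimal fractional solution $x$ over $\mathcal P$, and let $\pi_S\in\mathcal P$ be the setup used for $S$. Put

$$Y=\sum_Sx_S,\qquad C=\sum_Sx_S\sum_{k\in S}c_k(\pi_S).$$

Then $z_{LP}(\mathcal P)=\sigma Y+C$. The constraints of (2) give $1\le Y\le K$.

Let $U_t$ be the sum of the prices after iteration $t$. At termination, a job in $S_t$ has price $\lambda^{-p(T-t)}c_k(\pi_t)$. By Propositions 1 and 2, the partition formed with $L$ groups has total time at most

$$\sigma L+(\Lambda/L)^pU_T.\tag{4}$$

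To bound $U_t$, compare $\pi_t$ with the setup $\pi_S$ of a cluster drawn with probability $x_S/Y$. Charge $c_k(\pi_S)$ to the jobs in $S$ and the inflated price to the others. Each job lies in $S$ with probability $1/Y$, so

$$U_t\le qU_{t-1}+C/Y,\qquad\text{where }q=(1-1/Y)\lambda^{-p}.$$

Suppose that $q\le1-1/(\rho Y)$ for some $\rho\in[1,1+p]$. Then $U_t-\rho C\le(1-1/(\rho Y))(U_{t-1}-\rho C)$, and the choice of $T$ gives

$$U_T\le\rho C+\delta/2.\tag{5}$$

Write $(1+p)Y=m+\varphi$, with $m$ an integer and $0\le\varphi<1$.

*Case $p\ge1$.* Take $\Lambda=L=m\ge2$. By Bernoulli's inequality,

$$\lambda^p\ge1-\frac pm\ge1-\frac p{(1+p)Y-1}=\frac{1-1/Y}{1-1/((1+p)Y)}.$$

Thus (5) holds with $\rho=1+p$. Since $m\le(1+p)Y$, the result follows from (4).

*Case $p<1$.* Take $\Lambda=m+1$. Now $\lambda^{-p}=(1+1/m)^p\le1+p/m$, so

$$Y(1-q)\ge\frac{m-p(Y-1)}m.$$

Since $m-p(Y-1)=Y+p-\varphi\ge Y-\varphi>0$, inequality (5) holds with

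$$\rho=1+\frac{p(Y-1)}{Y-\varphi}=1+p-\frac{p(1-\varphi)}{Y-\varphi}.$$

Average (4) over $L=m$ and $L=m+1$, with weights $1-\varphi$ and $\varphi$. The average is at most

$$(1+p)\sigma Y+\rho\Big(1+\frac{p(1-\varphi)}m\Big)C+\delta.$$

We have $m\ge(1+p)(Y-\varphi)\ge\rho(Y-\varphi)$. The coefficient of $C$ is therefore at most $1+p$, and the better of the two partitions meets the bound.

For the last assertion, let $\mathcal P$ contain all setups and let $\delta$ tend to zero. ■

When the pool is given as a list, pricing is done by inspection. Thus the columns of any restricted master problem can be rounded in polynomial time, with loss at most a factor $1+p$ and the tolerance $\delta$.

### 3.3 A Universal Pool

**Proposition 3.** *On a $p$-bounded bank and for $0<\varepsilon<1$, ICMS can be approximated within $1+p+\varepsilon$ in time $O(1/\varepsilon)^N$ times a polynomial in the input size.*

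**Proof.** Consider all nonnegative integer vectors $(n_1,\dots,n_N)$ whose sum is at most $N(1+\ln w)/\ln(1+\varepsilon)$. There are $O(1/\varepsilon)^N$ of them. For each, put into $\mathcal P$ a setup that loads the types in decreasing order of $n_i$.

Given a setup $\pi$ without vacancies, let $n_i=\lfloor\log_{1+\varepsilon}(N/\pi(i))\rfloor$. This vector is among those considered, because

$$\sum_i\ln\frac N{\pi(i)}\le\sum_{j=1}^N\ln\frac{wN}j\le N(1+\ln w).$$

If $n_{i'}\ge n_i$, then $\pi(i')<(1+\varepsilon)\pi(i)$. The corresponding setup $\pi'\in\mathcal P$ therefore has $\pi'(i)\le(1+\varepsilon)\pi(i)$ for all $i$. Under either alternative in the definition of a $p$-bounded bank, $D(\pi'(i))\le(1+2\varepsilon)^pD(\pi(i))$.

Hence $z_{LP}(\mathcal P)\le(1+2\varepsilon)^pz_{LP}$. Apply Theorem 1 with $\delta=\varepsilon\sigma\le\varepsilon z^*$, and rescale $\varepsilon$ by a constant. ■

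### 3.4 A Consequence for Neighborhood Search

Local optimality under the cyclic and path exchanges of [5] gives no constant guarantee by itself. Take $K$ identical jobs, clustered in pairs. No exchange changes the processing time or empties a cluster, yet the ratio to the optimum tends to $K/2$ as $\sigma$ grows. (The savings construction of [5] would avoid this particular start.)

Two other moves do give a guarantee. A *merge* unites two clusters. An *extraction* removes any set of jobs from their clusters and makes it a new cluster. The second move plays the role of opening a facility in the analysis of Arya et al.[16]

**Proposition 4.** *On a linear bank, a partition that no merge or extraction improves has total time at most $3z_{LP}$.*

**Proof.** Let $u_k$ be the current processing time of job $k$, and let $P=\sum_ku_k$. Since extracting $S$ does not help, $\sum_{k\in S}u_k\le\sigma+f(S)$. Multiplying by $x_S$ and summing gives $P\le z_{LP}$.

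Since merging clusters $S$ and $S'$ does not help, (1) with equal weights gives $\sigma\le f(S)+f(S')$. If there are $L\ge2$ clusters, summing around a cycle through them gives $\sigma L\le2P$. If $L=1$, then $\sigma L\le z_{LP}$. ■

## 4. Worst-Case Instances and Computational Complexity

We construct instances whose jobs are the edges of a hypergraph. Each vertex has a setup that serves its edges well. We then show that an arbitrary setup does essentially no better than an interleaving of these.

### 4.1 Hypergraphs That Are Hard to Cover

A hypergraph here has a vertex set $V$ and a list of $K$ edges, which may be repeated or empty. It has *rank $\ell$* if every edge has at most $\ell$ vertices. It comes with a positive integer $Y\le|V|$. We use the following terms.

- A *fractional cover* is a vector $y\ge0$ with $\sum_vy_v\le Y$ and $\sum_{v\in e}y_v\ge1$ for every edge $e$. A *cover* is an integral one.
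- The hypergraph is *$\eta$-diffuse* if every $X\subseteq V$ is disjoint from at least a fraction $\exp(-|X|/Y)-\eta$ of the edges.
- It is *$\xi$-thin* if any two distinct vertices lie together in at most a fraction $\xi/Y$ of the edges.

We need the Label Cover theorem, which follows from the work of Arora et al.[17] and Raz.[18] The regular form below appears in [8]. An instance is a bipartite graph with sides $\mathcal A$ and $\mathcal B$, regular on each side, with a map $\mathrm{pr}_{ab}:\Sigma\to\Gamma$ on each edge $ab$. A labeling of $\mathcal A$ from $\Sigma$ and of $\mathcal B$ from $\Gamma$ satisfies $ab$ if $\mathrm{pr}_{ab}$ sends the label of $a$ to that of $b$. *For every $\gamma>0$ there are finite $\Sigma,\Gamma$ for which it is NP-hard to distinguish fully satisfiable instances from those in which at most a fraction $\gamma$ of the edges can be satisfied.*

**Proposition 5.** *For every $\eta\in(0,1)$ there is an $\ell\ge2$ such that the following hold for every $\xi\in(0,1]$, among $\xi$-thin hypergraphs of rank $\ell$ with $2\le|V|\le K$.*

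*(a) Some $\eta$-diffuse hypergraph has a fractional cover.*

*(b) It is NP-hard to distinguish hypergraphs that have a cover from those that are $\eta$-diffuse.*

**Proof.** We first ignore thinness and the bound $|V|\le K$. Write $\beta=|X|/Y$. Diffuseness needs checking only for $\beta\le\beta_0=\ln(1/\eta)$.

For (a), take all $\ell$-subsets of $\ell^2$ vertices, with $Y=\ell$ and $y_v=1/\ell$. For large $\ell$, the fraction of edges disjoint from $X$ is at least $(1-\beta/(\ell-1))^\ell$. This tends to $\exp(-\beta)$ uniformly on $[0,\beta_0]$.

For (b), let $V=\mathcal A\times\Sigma$ and $Y=|\mathcal A|$, and fix an integer $h$. For every $b\in\mathcal B$, every sequence $a_1,\dots,a_h$ of neighbors of $b$, and every map $\chi:\Gamma\to\{1,\dots,h\}$, create the edge

$$\{(a_i,s):\ 1\le i\le h,\ \chi(\mathrm{pr}_{a_ib}(s))=i\}.$$

The rank is $h|\Sigma|$. The labels of $\mathcal A$ in a satisfying labeling form a cover: use the index $i$ that $\chi$ assigns to the label of $b$.

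Now suppose that at most a fraction $\gamma$ can be satisfied. Let $X_a=\{s:(a,s)\in X\}$, and choose a random edge of the hypergraph. By regularity, $\mathbb E|X_{a_i}|=\beta$. If the sets $P_i=\mathrm{pr}_{a_ib}(X_{a_i})$ are pairwise disjoint, then the probability over $\chi$ that the edge avoids $X$ is at least $(1-1/h)^{\sum_i|X_{a_i}|}$. By convexity, this expression has mean at least $(1-1/h)^{h\beta}$.

It remains to bound the probability that two of the $P_i$ meet. For any $n$, some $|X_{a_i}|$ exceeds $n$ with probability at most $h\beta_0/n$. For fixed $i\ne j$, let $\gamma'$ be the probability that $|X_{a_i}|,|X_{a_j}|\le n$ and $P_i\cap P_j\ne\emptyset$. Label each $a$ by a random member of $X_a$. Independently, label each $b$ by projecting a random member of $X_{a'}$ for a random neighbor $a'$. Use arbitrary labels for empty sets. This satisfies an expected fraction at least $\gamma'/n^2$, so $\gamma'\le n^2\gamma$.

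The fraction of edges avoiding $X$ is thus at least

$$(1-1/h)^{h\beta}-h\beta_0/n-h^2n^2\gamma.$$

Choosing $h$ large, then $n$ large, then $\gamma$ small gives $\eta$-diffuseness. We use the larger of the two ranks obtained for (a) and (b).

Finally, replace each vertex by $M=\lceil|V|/\xi\rceil$ copies, and replace $Y$ by $MY$. Replace each edge $e$ by all $M^{|e|}$ choices of one copy per vertex, each listed $M^{\ell-|e|}$ times. Covers and fractional covers lift to the new hypergraph. Two vertices share at most a fraction $M^{-2}\le\xi/(MY)$ of the edges. There are at least $M^2\ge M|V|$ edges.

To check diffuseness, let $X'$ contain a fraction $x_v$ of the copies of $v$. Form $X\subseteq V$ by including each $v$ independently with probability $x_v$. The fraction of new edges avoiding $X'$ equals the expected fraction of old edges avoiding $X$. By convexity it is at least $\exp(-|X'|/(MY))-\eta$. ■

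### 4.2 Nearly Independent Component Profiles

Let $\Omega=\{1,\dots,W\}$ carry the uniform distribution. Given subsets $A_v\subseteq\Omega$, write $A_e=\bigcap_{v\in e}A_v$, with $A_\emptyset=\Omega$. Given vertex weights, write $\theta(e)=\max_{v\in e}\theta_v$, with $\theta(\emptyset)=0$.

In the next result, $\psi_l$ will describe how setup $l$ distributes its good sleeves over $\Omega$.

**Proposition 6.** *For every rational $\varepsilon\in(0,\frac14]$ and every $\ell\ge2$, there are positive constants $\tau<1$, $Q$ and $W_0$ with the following property. Given a $\xi$-thin hypergraph of rank $\ell$ and an integer $W\ge W_0\ln|V|$, where $|V|\ge2$, one can construct sets $A_v\subseteq\Omega$ in time polynomial in $|V|$ and $W$ such that:*

*(i) For every $T\subseteq V$ with $|T|\le\ell$, $\Pr(A_T)$ is within a factor $1+\varepsilon$ of $\tau^{|T|}$.*

*(ii) Let $\psi_1,\dots,\psi_L:\Omega\to[0,1/\varepsilon]$ each have mean at most $(1+\varepsilon)\tau$. Then there are weights $\theta_v\in[0,1]$ with $\sum_v\theta_v\le L$ such that all but a fraction $Q\xi L/Y$ of the edges satisfy*

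$$\mathbb E[\psi_l\mid A_e]\le\theta(e)+6\varepsilon\qquad\text{for every }l.\tag{6}$$

**Proof.** Put $m=\lceil2/\varepsilon\rceil$, $\tau=\varepsilon^2/m^2$ and $\gamma=\varepsilon2^{-\ell}$. For a small constant $\zeta$, we require

$$|\Pr(A_T)-\tau^{|T|}|\le\zeta\qquad\text{whenever }|T|\le2\ell.$$

Place each point in each $A_v$ independently with probability $\tau$. Each requirement fails with probability at most $2\exp(-2\zeta^2W)$, so the expected number of failures is below 1 for a suitable $W_0$. There are polynomially many requirements, and each concerns a sum of independent Bernoulli variables. The method of conditional probabilities therefore finds suitable sets in polynomial time.[19]

For small $\zeta$ we have (i). Define

$$g_T=\prod_{v\in T}(\tau^{-1}\mathbf 1_{A_v}-1),\qquad|T|\le\ell.$$

Then $|g_T|\le\tau^{-\ell}$. Under exact independence, distinct $g_T$ would be orthogonal. Expanding their products, we can choose $\zeta$, depending only on $\varepsilon$ and $\ell$, so that $|\mathbb Eg_Tg_{T'}|\le(\varepsilon\gamma)^2/2$ for $T\ne T'$.

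We prove (ii) first for a single function $\psi$. Put $\mu_v=\mathbb E[\psi\mathbf 1_{A_v}]/\tau$, and call $v$ *heavy* if $\mu_v\ge\varepsilon$. For any set $X$ of at most $m$ vertices,

$$\sum_{v\in X}\mathbf 1_{A_v}\le1+\sum_{\{v,v'\}\subseteq X}\mathbf 1_{A_v\cap A_{v'}}.$$

Multiplying by $\psi/\tau$ and taking means gives

$$\sum_{v\in X}\mu_v\le1+\varepsilon+m^2\tau/\varepsilon=1+2\varepsilon.$$

Since $m\varepsilon\ge2$, fewer than $m$ vertices are heavy. Set $\theta_v=\mu_v/(1+2\varepsilon)$ for heavy vertices and $\theta_v=0$ otherwise. These weights sum to at most 1.

Call a nonempty $T$ with $|T|\le\ell$ *large* if $\mathbb E[\psi g_T]\ge\gamma$. If there are $n$ large sets, the Cauchy–Schwarz inequality gives

$$(n\gamma)^2\le\varepsilon^{-2}\,\mathbb E\Big(\sum_{T\text{ large}}g_T\Big)^2\le\varepsilon^{-2}n\tau^{-2\ell}+n^2\gamma^2/2.$$

Hence $n\le2\tau^{-2\ell}/(\varepsilon\gamma)^2$. The union $Z$ of the large sets therefore has bounded size, say $|Z|^2\le Q$. By thinness, at most a fraction $Q\xi/Y$ of the edges contain two vertices of $Z$.

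Any other edge $e$ has at most one large subset, and that subset is a singleton. We use the identity

$$\tau^{-|e|}\,\mathbb E[\psi\mathbf 1_{A_e}]=\sum_{T\subseteq e}\mathbb E[\psi g_T].$$

The nonempty subsets that are not large contribute at most $2^\ell\gamma=\varepsilon$. If there is no large subset, the remaining term is $\mathbb E\psi\le\varepsilon$. If $\{v\}$ is large, the remaining terms sum to $\mu_v\le(1+2\varepsilon)\theta_v+\varepsilon$. By (i),

$$\mathbb E[\psi\mid A_e]\le(1+\varepsilon)\big((1+2\varepsilon)\theta(e)+2\varepsilon\big)\le\theta(e)+6\varepsilon.$$

For $L$ functions, take at each vertex the largest of its $L$ weights, and take the union of the exceptional edges. ■

We also record how covers yield good solutions. Suppose that the jobs are the edges, and that each vertex has a setup $\pi_v$ with $c_e(\pi_v)\le c$ for all $e\ni v$. A cover plainly gives $z^*\le\sigma Y+cK$. A fractional cover gives

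$$z_{LP}\le\sigma Y+cK.\tag{7}$$

To see this, choose $x_{ev}\in[0,y_v]$ with $\sum_{v\in e}x_{ev}=1$. For each $v$ and each $s\in[0,y_v]$, give mass $ds$ to the cluster $\{e\ni v:x_{ev}>s\}$, discarding empty clusters. Every job receives mass 1, and the total mass is at most $Y$.

### 4.3 The Matching Lower Bound

**Theorem 2.** *Fix a bank of order $p$ and a number $\rho$ with $1\le\rho<1+p$.*

*(a) There is an instance with $z^*>\rho z_{LP}$.*

*(b) There is a constant $c$ such that approximating ICMS within $\rho$ is NP-hard on instances with $N\le c\log K$.*

**Proof.** Scale time so that $D(t)/t^p\to1$. Fix a small rational $\varepsilon$, and put $\eta=\varepsilon^{1+p}$. Take $\ell$ from Proposition 5 and $\tau,Q,W_0$ from Proposition 6. With $H_R=\sum_{j=1}^R1/j$, choose constants $R$ and $\xi\le1$ such that

$$1+\ln\frac R{\varepsilon\tau}\le(1+\varepsilon)H_R,\qquad Q\xi\,\frac{(1+p)^2}p\le\eta.$$

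Start from a hypergraph as in Proposition 5. Apply Proposition 6 with $W=O(\log|V|)$, and put $\nu=\tau W/w$. We take $W$ large enough that $\nu\ge1/\varepsilon$ and that $D(t)$ is within a factor $1+\varepsilon$ of $t^p$ for all $t\ge\varepsilon\nu$.

*The instance.* The component types are the pairs $(\omega,j)$ with $\omega\in\Omega$ and $1\le j\le R$. Thus $N=WR=O(\log K)$. Each edge $e$ is a job. Its requirement of type $(\omega,j)$ is

$$\frac1{|A_e|\,H_R\,\nu^p\,j^{1+p}}\quad\text{if }\omega\in A_e,$$

and zero otherwise. The setup time is $\sigma=pK/Y$.

Let $\mathbb E_e$ denote the mean when $\omega$ is uniform on $A_e$ and $j$ is drawn independently with probability $1/(jH_R)$. Then

$$c_e(\pi)=\mathbb E_e\,\frac{D(\pi(\omega,j))}{(j\nu)^p}.$$

*Setups from vertices.* Let $\pi_v$ load first the types with $\omega\in A_v$, in increasing order of $j$. Such a type has level at most $\lceil j|A_v|/w\rceil\le(1+2\varepsilon)j\nu$. Hence $c_e(\pi_v)\le(1+2\varepsilon)^{1+p}$ for $e\ni v$. By (7), a fractional cover gives

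$$z_{LP}\le\big(p+(1+2\varepsilon)^{1+p}\big)K,\tag{8}$$

and a cover gives the same bound on $z^*$.

*Arbitrary setups.* For any setup $\pi$, define

$$\kappa(\omega,j)=\min\Big\{\frac{j\nu}{\pi(\omega,j)},\frac1\varepsilon\Big\},\qquad\psi(\omega)=\frac1{H_R}\sum_{j=1}^R\frac{\kappa(\omega,j)}j.$$

Clearly $0<\psi\le1/\varepsilon$. The $n$th type in order of level has level at least $n/w$. Comparison with an integral gives

$$\sum_{\omega,j}\frac{\kappa(\omega,j)}j\le\sum_{n=1}^N\min\Big\{\frac{\tau W}n,\frac1\varepsilon\Big\}\le\tau W\Big(1+\ln\frac R{\varepsilon\tau}\Big).$$

Thus $\mathbb E\psi\le(1+\varepsilon)\tau$, as Proposition 6 requires.

If $\kappa<1/\varepsilon$, the level $\pi(\omega,j)$ exceeds $\varepsilon\nu$. So in all cases

$$\kappa(\omega,j)^{-p}\le(1+\varepsilon)\frac{D(\pi(\omega,j))}{(j\nu)^p}+\varepsilon^p.$$

Since $\mathbb E_e\kappa=\mathbb E[\psi\mid A_e]$, Jensen's inequality yields

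$$(1+\varepsilon)c_e(\pi)\ge\mathbb E[\psi\mid A_e]^{-p}-\varepsilon^p.\tag{9}$$

*Arbitrary solutions.* Suppose that the hypergraph is $\eta$-diffuse, and consider a solution with $L$ setups and total time $z$. If $L>(1+p)^2Y/p$, then $z>(1+p)^2K$ from setup time alone. Otherwise Proposition 6 supplies weights for which (6) holds on all but a fraction $\eta$ of the jobs.

Put $G(s)=(s+6\varepsilon)^{-p}$, and note that $\eta G(0)\le\varepsilon$. By (6) and (9),

$$(1+\varepsilon)\frac zK\ge\frac{pL}Y+\frac1K\sum_eG(\theta(e))-\varepsilon-\varepsilon^p.\tag{10}$$

Let $\beta(s)=|\{v:\theta_v>s\}|/Y$. Then $L/Y\ge\int_0^1\beta(s)\,ds$. By diffuseness, at least a fraction $\exp(-\beta(s))-\eta$ of the jobs have $\theta(e)\le s$. Since $G(\theta)=G(1)+\int_\theta^1|G'(s)|\,ds$, we obtain

$$\frac1K\sum_eG(\theta(e))\ge G(1)+p\int_0^1(s+6\varepsilon)^{-1-p}\exp(-\beta(s))\,ds-\varepsilon.$$

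For every $\alpha>0$ and every real $\beta$, we have $\beta+\alpha\exp(-\beta)\ge1+\ln\alpha$. Using this with $\alpha=(s+6\varepsilon)^{-1-p}$ in (10) gives

$$(1+\varepsilon)\frac zK\ge G(1)+p\int_0^1\big[1-(1+p)\ln(s+6\varepsilon)\big]\,ds-2\varepsilon-\varepsilon^p.$$

As $\varepsilon\to0$, the right side tends to $1+p(2+p)=(1+p)^2$.

Thus every $\eta$-diffuse hypergraph gives $z^*\ge((1+p)^2-o(1))K$, while the bound in (8) is $(1+p+o(1))K$. Parts (a) and (b) now follow from the two parts of Proposition 5. To obtain integer data, round the requirements and $\sigma$ to rationals within a factor $1+\varepsilon$ and clear denominators. This changes all values by a common scale and a factor $1+o(1)$. ■

**Corollary.** *On a bank of order $p$, the integrality gap is exactly $1+p$. This number is also the infimum of the ratios achievable by deterministic algorithms*

*(a) in time $2^{O(N)}$ times a polynomial, unless $\mathrm P=\mathrm{NP}$; and*

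*(b) in polynomial time with an oracle for (3), unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$.*

*On a linear bank, all three values equal 2.*

**Proof.** The upper bounds are Theorem 1 and Proposition 3. On the instances of Theorem 2(b), $2^{O(N)}$ is polynomial in $K$. On the same instances, (3) can be solved by enumerating $N!=K^{O(\log\log K)}$ setups. ■

### 4.4 Arbitrary Feeder Banks

**Theorem 3.** *A bank with positive nondecreasing $D$ has bounded integrality gap if and only if $\sup_tD(2t)/D(t)<\infty$.*

**Proof.** Suppose that $D(2t)\le2^pD(t)$ for all $t$, where $p>0$. Put

$$D'(t)=\min_{s\le t}D(s)(t/s)^p.$$

Then $D'$ is nondecreasing, $D'(t)/t^p$ is nonincreasing, and $D'\le D\le2^pD'$. Theorem 1 applied to $D'$ bounds the gap for $D$ by $2^p(1+p)$.

Conversely, suppose that the ratio is unbounded. Fix $\beta>0$, and put $\varepsilon=1/72$ and $\eta=\frac14\exp(-12\beta)$. Take $\ell,\tau,Q$ as before, and choose $\xi\le1$ with $Q\xi\beta\le\eta$. Fix a hypergraph from Proposition 5(a) and sets from Proposition 6.

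Choose $t$ with $\eta D(2t)\ge\beta D(t)$, so large that

$$R=\Big\lfloor\frac{wt}{(1+\varepsilon)\tau W}\Big\rfloor\ge2.$$

The types are the pairs in $\Omega\times\{1,\dots,R\}$. Job $e$ spreads a unit requirement evenly over $A_e\times\{1,\dots,R\}$, and $\sigma=KD(t)/Y$. As before, the data can be scaled to integers. Each set $A_v\times\{1,\dots,R\}$ fits in the first $t$ levels, so (7) gives $z_{LP}\le2KD(t)$.

A solution with more than $\beta Y$ setups costs more than $\beta KD(t)$. Consider one with $L\le\beta Y$ setups. For setup $l$, let $3\psi_l(\omega)$ be the fraction of the types $(\omega,j)$ that lie in the first $2t$ levels. Then

$$\mathbb E\psi_l\le\frac{2wt}{3WR}\le(1+\varepsilon)\tau,$$

so Proposition 6 applies.

At most $12\beta Y$ vertices have $\theta_v>1/12$. By diffuseness, at least a fraction $\exp(-12\beta)-2\eta=2\eta$ of the jobs satisfy both (6) and $\theta(e)\le1/12$. These jobs have $\mathbb E[\psi_l\mid A_e]\le1/6$ for every $l$. At least half of their requirement therefore lies beyond level $2t$ in every setup used.

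The total processing time is at least $\eta KD(2t)\ge\beta KD(t)$. Hence the gap is at least $\beta/2$, and $\beta$ was arbitrary. ■

## 5. Future Directions and Conclusions

On a linear feeder bank, the set partitioning relaxation of ICMS always captures at least half of the optimal manufacturing time, and no larger fraction can be promised. The pricing routine already used in branch-and-price suffices to find a plan meeting this bound, up to any tolerance. Under the complexity assumption in part (b) of the Corollary, even exact pricing cannot support a better polynomial-time guarantee.

These are worst-case results. The instances of Section 4 are large and highly structured, and we report no numerical tests. The heuristic runs in polynomial time when the pool is an explicit list, or when $N=O(\log K)$ and $\varepsilon$ is fixed. We claim no polynomial-time guarantee relative to $z^*$ for unrestricted $N$.

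Magazine, Polak and Sharma suggested studying other set partitioning models that trade processing against setups.[5] The proof of Theorem 1 uses only inequality (1) and the fact that $f(S)$ is a minimum, over configurations, of a sum of nonnegative job costs. It therefore applies to every model with a uniform setup charge and these two properties. Identifying such models in routing and railroad blocking, and extending the analysis to partial setups, are natural next steps.

## References

1. Ball, M.O. and M.J. Magazine, "Sequencing of Insertions in Printed Circuit Board Assembly", *Operations Research* **36**(2) (1988), 192-201.

2. Crama, Y., J. van de Klundert and F.C.R. Spieksma, "Production Planning Problems in Printed Circuit Board Assembly", *Discrete Applied Mathematics* **123** (2002), 339-361.

3. Cohn, A.M., M.J. Magazine and G.G. Polak, "An Optimal Algorithm for Integrating Printed Circuit Board Manufacturing Problems", MIT Operations Research Center Working Paper OR 349-00, 2000.

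4. Cohn, A., M. Magazine and G. Polak, "Rank-Cluster-and-Prune: An Algorithm for Generating Clusters in Complex Set Partitioning Problems", *Naval Research Logistics* **56** (2009), 215-225.

5. Magazine, M.J., G.G. Polak and D. Sharma, "A Multi-Exchange Neighborhood Search Heuristic for an Integrated Clustering and Machine Setup Model for PCB Manufacturing", MIT Operations Research Center Working Paper OR 352-01, 2001.

6. Chvátal, V., "A Greedy Heuristic for the Set-Covering Problem", *Mathematics of Operations Research* **4**(3) (1979), 233-235.

7. Hochbaum, D.S., "Heuristics for the Fixed Cost Median Problem", *Mathematical Programming* **22** (1982), 148-162.

8. Feige, U., "A Threshold of ln n for Approximating Set Cover", *Journal of the ACM* **45**(4) (1998), 634-652.

9. Levin, L.A., "Universal Sequential Search Problems", *Problems of Information Transmission* **9**(3) (1973), 265-266.

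10. Graham, R.L., "Bounds on Multiprocessing Timing Anomalies", *SIAM Journal on Applied Mathematics* **17**(2) (1969), 416-429.

11. Feldman, M., "Guess Free Maximization of Submodular and Linear Sums", *Algorithmica* **83** (2021), 853-878.

12. Harshaw, C., M. Feldman, J. Ward and A. Karbasi, "Submodular Maximization Beyond Non-negativity: Guarantees, Fast Algorithms, and Applications", *Proceedings of ICML*, 2019; arXiv:1904.09354.

13. Guha, S. and S. Khuller, "Greedy Strikes Back: Improved Facility Location Algorithms", *Journal of Algorithms* **31**(1) (1999), 228-248.

14. Feige, U., L. Lovász and P. Tetali, "Approximating Min Sum Set Cover", *Algorithmica* **40**(4) (2004), 219-234.

15. Hardy, G.H., J.E. Littlewood and G. Pólya, *Inequalities*, Second edition, Cambridge University Press, 1952.

16. Arya, V., N. Garg, R. Khandekar, A. Meyerson, K. Munagala and V. Pandit, "Local Search Heuristics for k-Median and Facility Location Problems", *SIAM Journal on Computing* **33**(3) (2004), 544-562.

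17. Arora, S., C. Lund, R. Motwani, M. Sudan and M. Szegedy, "Proof Verification and the Hardness of Approximation Problems", *Journal of the ACM* **45**(3) (1998), 501-555.

18. Raz, R., "A Parallel Repetition Theorem", *SIAM Journal on Computing* **27**(3) (1998), 763-803.

19. Alon, N. and J.H. Spencer, *The Probabilistic Method*, Fourth edition, Wiley, 2016.
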